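# The Exact Price of Communication in Distributed Prediction with Expert Advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction with $n$ experts when $T$ queries arrive at $k$ sites that talk only to a coordinator. Full communication gives the regret of Hedge, $R_0=\sqrt{(T/2)\ln n}$, and silence gives $\sqrt k\,R_0$. Kanade, Liu and Radunović (2012) asked for the trade-off in between. We determine it for oblivious adversaries, including its leading constant. Count one *contact* for each round in which a given site communicates. As $k,n\to\infty$ with $T\ge k^4$ and $n\ln T=k^{o(1)}$, regret $(1+o(1))R_0$ takes $(1+o(1))\sqrt{kT\ln n\ln k}$ contacts. With a fraction $c<1$ of this budget, the best regret is $k^{(1-c^2)/2+o(1)}R_0$. Regret is thus a Gaussian function of the budget. For finite parameters with $n\le k$, we obtain the same curve up to absolute constants in the number of messages.

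## I. Introduction

Large services answer queries on many machines, and each machine sees only the feedback on its own answers. Prediction with expert advice is the basic worst-case model for such decisions. In Round $t$, one of $k$ sites picks an expert $i_t\in[n]$ and then observes a loss vector $\ell_t\in[0,1]^n$. The system is judged by its expected regret
$$
\mathbf E\sum_{t=1}^T\ell_t(i_t)-\min_{i\in[n]}\sum_{t=1}^T\ell_t(i).
$$
Throughout, $h=\ln n$ and $R_0=\sqrt{Th/2}$.

Two protocols are immediate. With $O(T)$ messages the sites can simulate Hedge [2]. Its regret bound $R_0$ has the asymptotically optimal constant [3]. With no messages, each site can run its own copy of Hedge at a common temperature $\tau$. The regret is then at most $kh\tau+T/(8\tau)$, which equals $\sqrt k\,R_0$ for the best $\tau$.

Kanade, Liu and Radunović [1] asked for the explicit trade-off between these extremes. They obtained regret $O(h\sqrt{k^{5(1+\epsilon)/6}T})$ with $O(T/k^\epsilon)$ messages. Their lower bounds for oblivious adversaries cover only restricted classes of protocols.

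We show that, until it reaches $R_0$, the best regret with $C$ contacts is
$$
\sqrt k\,R_0\,\exp\Big(-(1+o(1))\frac{C^2}{2kT\ln n}\Big). \tag{1}
$$
The paper makes three contributions.

- We give a protocol, WAKE, with regret $(1+\epsilon)R_0$ and $O(\sqrt{kT\ln n\,\ln(nk/\epsilon)})$ messages for all $k,n,T$.
- We give a second protocol, TRADE, that attains the exponent in (1).
- We prove matching lower bounds for arbitrary protocols. In particular, $O(\sqrt{kT\ln n})$ messages improve on silence by only a constant factor, while a further factor $\sqrt{\ln k}$ removes the whole cost of distribution.

Section II discusses earlier work and Section III fixes the model. Section IV presents the protocols and Section V their guarantees. Section VI assembles the argument, and the Appendix contains the remaining proofs.

## II. Related Work

*a) Distributed experts:* The closest work is [1], whose trade-off was, to our knowledge, the best known in this model. It introduced the idea that a few fully communicating blocks can earn negative regret that pays for the others. We build on that idea. Jia et al. [4] and Woodruff and Zhou [5] count bits in a different model, in which the coordinator predicts and each loss is spread over all servers. At regret of order $\sqrt T$, their communication is linear in $T$.

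*b) Lazy learning and sampling:* Lazy algorithms change experts rarely [6], [7]. We use the shrinking-dartboard coupling of [7]. Applied directly, with a synchronization at every change, it needs $O(k\sqrt{Th})$ messages. Sampled losses are standard in label-efficient prediction [8] and distributed counting [9].

*c) Betting and parameter-free potentials:* WAKE bets with Prod [10], using a prior concentrated on a baseline as in [11]. The potential in TRADE adapts known constructions. It mixes learning rates as in [12], uses a backward heat inequality as in [13], and runs on a curvature-weighted variance clock as in [14]. The link between interval crossings and truncated variation in Lemma 5 appears in [15].

**Table I.** Guarantees against an oblivious adversary.

| Method | Regret | Communication |
|---|---|---|
| Silence | $\sqrt k\,R_0$ | $0$ |
| Full communication | $R_0$ | $O(T)$ |
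| DFPL [1], $0<\epsilon<1/5$ | $O(h\sqrt{k^{5(1+\epsilon)/6}T})$ | $O(T/k^\epsilon)$ |
| Direct use of [7] | $R_0$ | $O(k\sqrt{Th})$ |
| Corollary 2 (tight) | $\rho R_0$ | $\Theta(\sqrt{kTh\ln(k/\rho^2)})$ |
| Theorem 1 (tight, contacts) | $(1+\epsilon)k^\alpha R_0$ | $(1+o(1))\sqrt{(1-2\alpha)kTh\ln k}$ |

## III. Setup

We use the site prediction model of [1]. The adversary fixes all sites $u_t\in[k]$ and losses $\ell_t$ in advance. Round $t$ has three steps.

1. Site $u_t$ receives the query. It may start a conversation with the coordinator, which we term a *call*. Otherwise nothing is sent in this step.
2. Site $u_t$ picks $i_t$, and it alone observes $\ell_t$.
3. The coordinator and any sites may exchange messages.

Step 3 is also allowed before Round 1. As in the protocol of [1], everyone knows $T$ and the round number. We allow public coins, which Section IV-D removes. Our messages carry $n+O(1)$ numbers, while our lower bounds allow messages of any length.

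**Definition 1 (Communication cost).** A *contact* is a pair (site, round) such that the site sends or receives a message in that round. Let $C^*(R)$ be the infimum of the worst-case expected number of contacts, over protocols with expected regret at most $R$ on every input. Define $M^*(R)$ in the same way for messages.

Clearly $C^*\le M^*$. A broadcast costs $k$ messages. A *synchronization* collects every site's loss totals and costs $O(k)$ messages. To *sample at rate* $q$, the active site forwards its loss independently with probability $q$, and the coordinator weights it by $1/q$. Hats denote the resulting estimates. Incomplete blocks are padded with zero losses.

## IV. Algorithm

### A. High-Level Idea

All sites play a common *incumbent* expert, which changes rarely. This is cheap if loss differences behave like a random walk. It becomes expensive if they have trends lasting about $k$ rounds. A trend can be bet on, however, and the winnings allow a slower learning rate. Once the winnings reach $\sqrt k\,R_0$, the sites can stop communicating.

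WAKE implements this plan up to constants. TRADE converts contacts into winnings at the optimal rate, but needs a small initial allowance of regret. WAKE can earn that allowance.

### B. WAKE State and Update

The parameters are $\epsilon\in(0,1/2]$, an initial temperature $\tau_0$, and a target $W>0$. Put
$$
r_0=6\sqrt{k\ln(n/\epsilon)},\qquad \gamma=\frac{r_0}{6k},\qquad \Lambda=1+\ln\Big(1+\frac W{h\tau_0}\Big).
$$
A block has $k$ rounds and an epoch has $\lceil\sqrt{T/(k\Lambda)}\rceil$ blocks. The Hedge distribution at temperature $\tau$ is proportional to $e^{-L_i/\tau}$, where $L$ is the cumulative loss vector. At the start of an epoch, the coordinator synchronizes, draws the incumbent $x$ from this distribution, and broadcasts $(x,\tau)$.

Number the rounds of a block $1,\dots,k$. Let $p_t$ be the Hedge distribution after $t$ of them, and set
$$
D_t(j)=\sum_{s\le t}\big(\ell_s(x)-\ell_s(j)\big),\qquad f_t=\max_jD_t(j),\qquad \chi_t=1-e^{-f_t/\tau}.
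$$

**Algorithm 1: one block of WAKE.**

1. Draw a public $\theta$ uniformly from $[0,\tau/8]$. If $\theta\le r_0$, the *alarm time* is $\sigma=0$. If $r_0<\theta\le k$, sample at rate $(r_0/\theta)^{3/2}$ and let $\sigma$ be the first $t$ with $\max_j\widehat D_t(j)\ge\theta$. In all other cases $\sigma=\infty$.
2. Play $x$ through Round $\sigma$. At the alarm, the coordinator synchronizes, collects the block's losses, and orders a call and a loss report in each remaining round. From then on it knows $p_t$, $\chi_t$ and $\pi_t=\Pr(\sigma\le t\mid x,\tau)$.
3. In Round $t+1>\sigma$, play from
$$
e_x+\frac{\chi_t}{\pi_t}(p_t-e_x)+\frac12(w_t-e_x), \tag{2}
$$
where $e_x$ is the point mass at $x$. If $\theta>r_0$ and $\max_{s\le t}f_s<4\theta$, the bet is
$$
w_t(j)\propto\Big((1-\epsilon)\mathbf 1_{j=x}+\frac\epsilon n\Big)\prod_{\sigma<s\le t}\big(1+\gamma(\ell_s(x)-\ell_s(j))\big).
$$
Otherwise $w_t=e_x$.
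4. If $\sigma\le k$, redraw $x$ from $p_k$ with probability $\chi_k/\pi_k$, and broadcast it.

The block's *gain* is $g=\frac12\sum_{\sigma\le t<k}\langle e_x-w_t,\ell_{t+1}\rangle$. Its *credit* is $y=\theta/4$ if $g\ge\theta/2$, and $y=0$ otherwise. After an epoch with total credit $Y$, the temperature rises by $Y/(2h)$. WAKE halts at the first epoch end at which the accumulated credit is at least $2W$.

### C. TRADE State and Update

TRADE is analyzed in the regime
$$
k\to\infty,\qquad n\to\infty,\qquad T\ge k^4,\qquad n\ln T=k^{o(1)}. \tag{3}
$$
We write $\widetilde O$ to hide powers of $\ln T$, which are $k^{o(1)}$. Fix $\beta\in(0,1/2)$ and put
$$
\delta=1/\lceil\ln T\rceil,\quad B=k/\delta^2,\quad G_0=k^\beta\sqrt T,\quad K=\sqrt{2h}+2,
$$
$$
a=(1+\delta)(K+5),\quad V_0=e^{-\delta}G_0^2/a^2,\quad \tau_*=\delta^4G_0.
$$
Blocks now have $B$ rounds. Round $T$ up to a multiple of $B$, which changes it by a factor $1+o(1)$.

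*a) Weights:* Let
$$
\varphi(z)=\frac1n\int_1^K e^{\eta z-\eta^2/2}\,\frac{d\eta}{\eta^2}.
$$
Given cumulative losses $L$ and a *clock* $V>0$, put $z_i=(\zeta-L_i)/\sqrt V$, where $\zeta$ is the unique number with $\sum_i\varphi'(z_i)=1$. Define
$$
p_i=\varphi'(z_i),\qquad H=\sum_i\varphi''(z_i),\qquad q_i=\varphi''(z_i)/H.
$$
Within a block, $L,p,q$ refer to its start, $d\in[0,B]^n$ is its total loss vector, and $v=\operatorname{Var}_{i\sim q}(d_i)$.

*b) Estimates:* A *tracker* synchronizes every $N=\lceil\sqrt{kT}\rceil$ rounds and samples at rate $30N\ln T/(\delta^4V_0)$. It aims to know $L$ within $\delta^2\sqrt{V_0}$ in each coordinate, and it supplies $\widehat p,\widehat q$.

Each block also has three independent *monitors*. A monitor draws a public $\theta$ uniformly from $[0,\tau_*]$. If $\theta\le B$, it samples at rate $\min\{1,30B\ln T/(\delta^6\theta)^2\}$. It aims to know all within-block partial sums of loss differences within $\delta^6\theta$.

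In the *ideal run*, every estimate that misses its aim is replaced by the truth.

*c) Incumbents:* The coordinator keeps two independent draws $x,x'$ from $p$, each with its own monitor. Sites play $x$ by default. Let $p^+$ be the weights at $(L+d,V)$. At the end of the block, $x$ is redrawn from the normalization of $(p^+-p)_+$ if
$$
\theta<\tau_*(1-p_x^+/p_x). \tag{4}
$$
Put $m(x)=\sum_jq_j|d_x-d_j|$ and $b=2K\tau_*/\sqrt V$. The coordinator synchronizes to test (4) only if $\theta\le B$ and $b\,\widehat m(x)\ge\theta/4$. The draw $x'$ is maintained in the same way.

*d) Trades:* Let $S_t$ be the within-block partial sum of $\ell(x)-\ell(x')$. Given a *price* $\lambda$, put
$$
s=\delta k\lambda,\qquad \mu=k\lambda+4s,\qquad \Theta=\lambda B/\delta^3.
$$
There are three kinds of trade.

- **Pull.** Broadcast an order to call and report in every remaining round. Start from $Z=0$. In each round, play $x'$ with probability $Z/s$, then add the increment of $S$ to $Z$ and clip $Z$ to $[0,s]$.
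- **Level$(\theta)$.** While playing $x$, broadcast a switch to $x'$ once $\widehat S_t\ge\theta+3s$. While playing $x'$, broadcast a switch back once $\widehat S_t\le\theta$.
- **Chase$(\theta)$.** Start Pull once $\widehat S_t\ge\theta$.

A trade expires with its block. Its *gain* is the loss it saves relative to $x$, averaged over the sites' random plays. Its *charge* is $k$ per broadcast plus $1$ per call.

Let $\nu$ give mass $\mu$ to Pull, density $1$ on $[0,\min\{\Theta,B\}]$ to Level, and density $24\min\{1,\theta/\Theta\}$ on $[0,B]$ to Chase. Given an *intensity* $\kappa$, the coordinator runs at most one trade, with sub-probability law $\iota\nu$, where
$$
\iota=2(1+\sqrt\delta)\,\kappa\,\frac{\widehat q_x\widehat q_{x'}}{\widehat p_x\widehat p_{x'}}.
$$
To do so, it takes $\theta$ and $\widehat S$ from the third monitor. It selects Pull with probability $\iota\mu$, and each other kind with probability $\iota\tau_*$ times its density at $\theta$.

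*e) Controller:* Put
$$
k'=(1+2\sqrt\delta)k,\quad G_1=2\sqrt{kTh}/\delta,\quad \Gamma=1+\ln(G_1/G_0),\quad A=a\sqrt{e^\delta k'T/(4\Gamma)}.
$$
The state $(\widehat C,G,V)$ starts at $(0,G_0,V_0)$. Its entries estimate the charges paid, the allowance plus winnings, and the accumulated variance. With
$$
\omega=\ln(a^2V/G^2),\qquad \psi(\omega)=(2\Gamma+1)(1+\omega/\delta)_+^2,\qquad \xi=\psi'(\omega),
$$
the block uses
$$
\lambda=\frac G{A(1+2\xi)},\qquad \kappa=\frac{\xi G}{V(1+2\xi)}. \tag{5}
$$

After the block, the coordinator *audits* it with probability $\sqrt{k/T}$. An audit collects $L$ and all the block's losses. It computes $v$ and $\bar C$, the block's expected charge in the ideal run given the state and the tracker. Let $I=\sqrt{T/k}$ after an audit and $I=0$ otherwise. The increments are
$$
\Delta\widehat C=I\bar C,\qquad \Delta V=(1+\delta)Iv,\qquad \Delta G=\lambda\Delta\widehat C+\kappa(\Delta V-2k'\lambda^2B). \tag{6}
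$$
After an audit, $x$ and $x'$ are redrawn from the new weights. Once $G\ge G_1$, the sites switch to the silent protocol.

### D. Operational Details

Public coins can be removed by Newman's argument [16]. Let the sites round each loss to $\{0,1\}^n$ without bias. A regret bound for the rounded losses implies the same bound for the original ones. There are now $(k2^n)^T$ inputs, and regret and communication are polynomially bounded. By Hoeffding's inequality and a union bound, some list of $\mathrm{poly}(nkT)$ coin sequences preserves both expectations within $1$ on every input. One broadcast selects a random entry.

We make no claim about the running time needed to compute $\pi_t$ and $\bar C$.

## V. Main Results

**Theorem 1 (Exact trade-off).** Fix $\alpha\in[0,1/2)$ and $\epsilon>0$, and let $R=(1+\epsilon)k^\alpha R_0$. In the regime (3),
$$
C^*(R)=(1+o(1))\sqrt{(1-2\alpha)\,kT\ln n\,\ln k}.
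$$
Moreover, $C^*(R)\le M^*(R)\le(3+o(1))C^*(R)$.

Since $C^*$ is monotone, this can be inverted to give (1).

**Corollary 1 (Gaussian law).** In the regime (3), allow $c\sqrt{kT\ln n\ln k}$ contacts, with $c>0$ fixed. If $c<1$, the optimal regret is $k^{(1-c^2)/2+o(1)}R_0$. If $c>1$, regret $(1+o(1))R_0$ is achievable.

The next two results are nonasymptotic, and their constants are absolute.

**Theorem 2 (Finite upper bound).** For all $k,n\ge2$, $T\ge1$, $\epsilon\in(0,1/2]$ and $1\le\rho\le\sqrt k$,
$$
M^*\big((1+\epsilon)\rho R_0\big)=O\Big(\sqrt{kTh}\,\Big[\sqrt{\ln(ek/\rho^2)}+\rho^{-1}\sqrt{\ln(n/\epsilon)}\Big]\Big).
$$

**Theorem 3 (Finite lower bound).** If $n\ge2$, $T\ge kh\ln k$ and $1\le\rho\le\sqrt k/8$, then
$$
C^*(\rho R_0)=\Omega\big(\sqrt{kTh\ln(k/\rho^2)}\big).
$$

Apply Theorem 2 with $\rho/2$ and $\epsilon=1/2$, and use $\ln k\le\rho^2\ln(ek/\rho^2)$. The two bounds then match.

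**Corollary 2 (Finite trade-off).** If $2\le n\le k$, $T\ge kh\ln k$ and $2\le\rho\le\sqrt k/8$, then $C^*(\rho R_0)$ and $M^*(\rho R_0)$ are both $\Theta(\sqrt{kTh\ln(k/\rho^2)})$.

## VI. Analysis

### A. The Exchange Rate

The following informal calculation explains the constant. Let $V(t)$ be the variance of an expert's cumulative loss. A learner that reacts slowly has regret about $\sqrt{2hV}$. Lemmas 5 and 7 show that one contact is worth a gain of $\lambda=\sqrt{V'/(2k)}$ in the worst case. Cancelling the regret therefore costs
$$
\int\frac{d\sqrt{2hV}}{\lambda}=\sqrt{kh}\int_0^T\sqrt{V'/V}\,dt\le\sqrt{kTh\,\ln\frac{V(T)}{V(0)}}.
$$
Equality holds when $V$ grows exponentially. Only the range from $R^2/h$ to $kT$ matters, and this gives the factor $(1-2\alpha)\ln k$.

### B. Guarantees of the Two Protocols

**Proposition 1 (WAKE).** Suppose $T\ge k\Lambda$. Let $\mathrm{Reg}$ be the realized regret over the rounds in which WAKE runs. Then
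$$
\mathbf E\,\mathrm{Reg}+W\Pr(\text{halt})\le h\tau_0+(1+O(\epsilon))\frac T{8\tau_0}.
$$
The expected number of messages is $O(\sqrt{kTh\Lambda}+Tr_0/\tau_0)$.

**Proposition 2 (TRADE).** In the regime (3), for large $k$, TRADE has expected regret at most $k^\beta\sqrt T+1$ on every input of length at most $T$. It makes at most $(1+o(1))\sqrt{(1-2\beta)kTh\ln k}$ contacts in expectation. The same bound with $3+o(1)$ holds for messages.

### C. From the Protocols to the Upper Bounds

For Theorem 2, take $\tau_0=\rho\sqrt{T/(8h)}$ and $W=\sqrt k\,R_0$, so that $\Lambda=O(\ln(ek/\rho^2))$. If $T<k\Lambda$, full communication already meets the bound. Otherwise run WAKE, and use the silent protocol after it halts. Regret is subadditive over consecutive intervals, so the total is at most $(1+O(\epsilon))\rho R_0$. Rescaling $\epsilon$ proves the theorem.

For Theorem 1 with $\alpha>0$, run TRADE with $\beta=\alpha$. For $\alpha=0$, run WAKE with $\tau_0=\sqrt{T/(8h)}$ and $W=k^\beta\sqrt T+1$, and start TRADE if it halts. The regret is at most $(1+O(\epsilon))R_0$, and we again rescale $\epsilon$. Since $\ln n=o(\ln k)$, WAKE uses $(O(\sqrt\beta)+o(1))\sqrt{kTh\ln k}$ messages. As $\beta>0$ is arbitrary, the upper bounds follow.

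## VII. Conclusion

Against an oblivious adversary, the optimal regret of distributed experts decays as a Gaussian function of the communication budget. It reaches the centralized value at $\sqrt{kT\ln n\ln k}$ contacts. The leading constant remains open for a fixed number of experts. For individual messages, we have located it only between $1$ and $3$. Our protocols use a shared round counter, and we do not treat adaptive adversaries.

## Appendix: Proof Details

### a) Sampling and WAKE

**Lemma 1 (Sampling).** Sample $m$ numbers in $[-1,1]$ at rate $q$, and let $S_t$ be their partial sums. For $0<y\le m$ and either sign,
$$
\Pr\big(\max_t\pm(\widehat S_t-S_t)\ge y\big)\le e^{-qy^2/(3m)}.
$$

*Proof:* A martingale started at zero, with increments at most $b$ and total conditional variance at most $w$, ever reaches $y$ with probability at most $\exp(-y^2/(2w+2by/3))$ [17]. Take $b=1/q$ and $w=m/q$. ∎

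In the next two lemmas, fix a block, $x$ and $\tau$, and put $r=\min\{\max_tf_t,\tau/2\}$.

**Lemma 2 (Alarm).**

1. If $f_t\ge2\theta$, then $\Pr(\sigma>t\mid\theta)\le e^{-3f_t^2/\theta^2}$.
2. We have $\pi_t\ge\chi_t$, and $\pi_t\ge2\chi_t$ if $f_t\le\tau/2$. Hence (2) is a distribution.
3. We have $\pi_k\le16(r+r_0)/\tau$. The block uses $O(k(r+r_0)/\tau)$ messages in expectation and $O(k)$ always.

*Proof:* For $r_0<\theta\le k$, the sampling rate $q$ satisfies
$$
\frac{q\theta^2}{12k}=3\ln(n/\epsilon)\sqrt{\theta/r_0}\ge3.
$$
Part 1 is trivial if $\theta\le r_0$. Otherwise $\sigma>t$ requires an error of at least $f_t/2$ for the expert attaining $f_t$, and Lemma 1 applies.

If $f_t\le\tau/4$, Part 1 gives $\pi_t\ge(4f_t/\tau)(1-e^{-12})\ge2\chi_t$. If $f_t\ge\tau/4$, it applies to every $\theta$ and gives
$$
1-\pi_t\le e^{-192f_t^2/\tau^2}\le\min\{e^{-12},e^{-f_t/\tau}\}.
$$
Since $2(1-e^{-1/2})<1-e^{-12}$, both inequalities of Part 2 follow. The bet is active only when $f_t<4\theta\le\tau/2$, so (2) is nonnegative.

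For Part 3, the bound on $\pi_k$ is trivial if $r=\tau/2$. Otherwise, an alarm with $\theta>\max\{2r,r_0\}$ requires an error of $\theta/2$ for some expert. This has probability at most $ne^{-q\theta^2/(12k)}\le e^{-2\sqrt{\theta/r_0}}$, whose integral over $\theta$ is at most $r_0/2$. This bounds $\pi_k$. An alarm costs $O(k)$ messages, and sampling costs at most $(8k/\tau)\int_{r_0}^\infty(r_0/\theta)^{3/2}d\theta=16kr_0/\tau$ in expectation. ∎

**Lemma 3 (Bet).** We have $\mathbf Ey\ge(r^2-16r_0^2)_+/(32\tau)$ and $\mathbf E[g-y]\ge-O(\epsilon k/\tau)$.

*Proof:* A bet occurs only if $r_0<k$, so $\gamma<1/6$. Let $\Omega$ be the total unnormalized weight when the bet ends. From $\ln(1+z)\le z$ we get $\ln\Omega\le2\gamma g$. The weight of $x$ never changes, so $\Omega\ge1-\epsilon$ and $g\ge-6\epsilon k/r_0$.

Suppose $r_0<\theta\le r/4$. With probability at least $1/2$, the alarm rings by the first time $f_t\ge2\theta$. Then $f_\sigma\le2\theta+1$, and the bet lasts until $f_t\ge4\theta$. So some expert beats $x$ by $2\theta-1$ during the bet. Using $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$ and $\ln(n/\epsilon)=\gamma^2k$, we obtain
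$$
2\gamma g\ge\ln\Omega\ge\gamma(2\theta-1)-2\gamma^2k\ge\gamma\theta.
$$
Thus $y=\theta/4$. Integrating over $\theta$ gives the first claim.

Always $g\ge2y-(6\epsilon k/r_0)\mathbf 1_{\sigma\le k}$. Therefore
$$
\mathbf E[g-y]\ge\frac{(r^2-16r_0^2)_+}{32\tau}-\frac{96\epsilon k(r+r_0)}{r_0\tau}.
$$
Since $96\epsilon k\le\frac43r_0^2$, this is nonnegative for $r\ge45r_0$. For smaller $r$ it is at least $-O(\epsilon k/\tau)$. ∎

*Proof of Proposition 1:* Condition on the history before an epoch, and suppose $x\sim p_0$ at the start of a block. When $x=i$, $f_t$ is the loss of $i$ in the block so far, minus a quantity independent of $i$. Hence $\mathbf E[(1-\chi_t)e_x]$ is proportional to $p_t$, and
$$
\mathbf E[(1-\chi_t)e_x+\chi_tp_t]=p_t.
$$
Given $x$, the factor $\mathbf 1_{\sigma\le t}\chi_t/\pi_t$ has mean $\chi_t$. So the next incumbent has law $p_k$, and the block's expected loss is that of Hedge minus $\mathbf Eg$. By induction this holds throughout the epoch.

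The function $-\tau\ln(\frac1n\sum_ie^{-L_i/\tau})$ is nondecreasing in $\tau$ and at most $\min_iL_i+h\tau$. By Hoeffding's lemma and telescoping, Hedge with nondecreasing temperatures has regret at most $h\tau_{\rm last}+T/(8\tau_0)$ on every path. If $Y_{\rm tot}$ is the total credit, then $h\tau_{\rm last}\le h\tau_0+Y_{\rm tot}/2$. Lemma 3 now gives
$$
\mathbf E[\mathrm{Reg}+Y_{\rm tot}/2]\le h\tau_0+(1+O(\epsilon))T/(8\tau_0).
$$
On halting $Y_{\rm tot}\ge2W$, which proves the regret bound.

Every temperature used is at most $\tau_0+W/h$. Call a block *regular* if the earlier blocks of its epoch earned credit below $2h\tau$. An epoch with an irregular block at least doubles $\tau$ or is the last. There are $O(\Lambda)$ such epochs, and they cost $O(\sqrt{kT\Lambda})$ messages in total. The synchronizations between epochs obey the same bound.

In an epoch with credit $Y$, the sum of $y/(2h\tau)$ over regular blocks is at most
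$$
\min\{Y/(2h\tau),2\}\le2\ln(1+Y/(2h\tau)).
$$
These logarithms telescope, and the last epoch contributes at most $2$. Thus $\sum_{\rm reg}y/\tau\le4h\Lambda$. By Lemma 3,
$$
\mathbf E\sum_{\rm reg}(r^2-16r_0^2)_+/\tau^2\le128h\Lambda.
$$
There are at most $2T/k$ blocks, so Cauchy–Schwarz gives
$$
\mathbf E\sum_{\rm reg}\frac{r+r_0}\tau\le\frac{10Tr_0}{k\tau_0}+16\sqrt{\frac{Th\Lambda}k}.
$$
Part 3 of Lemma 2 completes the proof. ∎

### b) The potential, the trades and the controller

Here (3) holds and $k$ is large. Lemma 1 and a union bound show that the real and ideal runs agree with probability at least $1-T^{-5}$. Their expected regret and communication differ by $o(1)$, so we analyze the ideal run.

The ratios $\varphi''/\varphi'$ and $\varphi'''/\varphi''$ lie in $[1,K]$. Hence $H\in[1,K]$ and $q_i/p_i\in[1/K,K]$. When $L$ moves in a direction $d$, implicit differentiation gives
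$$
\dot z_i=(\langle q,d\rangle-d_i)/\sqrt V. \tag{7}
$$
So moving $L$ by $d$ changes each of $p_i,q_i,H$ by a factor $\exp(O(K\|d\|_\infty/\sqrt V))$. In particular, $\widehat p$ and $\widehat q$ are correct within factors $1\pm O(\delta)$.

**Lemma 4 (Potential).** Let $\Phi(L,V)=-\zeta+\sqrt V(\sum_i\varphi(z_i)-5)$. Then
$$
\Phi(0,V)\le0,\qquad \Phi(L,V)\ge-\min_iL_i-(K+5)\sqrt V.
$$
For $V\ge V_0$, averaging over the audit coin,
$$
\mathbf E\,\Phi(L+d,V+\Delta V)\le\Phi(L,V)-\langle p,d\rangle.
$$

*Proof:* The number $\zeta$ minimizes the expression defining $\Phi$. Taking $\zeta=0$ and using $n\varphi(0)\le1$ gives the first bound. Integrating over $[K-1,K]$ gives $\varphi'(K)\ge e^{(K^2-1)/2}/(nK)\ge1$. So every $z_i\le K$, which gives the second bound.

The integrand of $\varphi-z\varphi'+\varphi''$ is the $\eta$-derivative of $-e^{\eta z-\eta^2/2}/(n\eta)$. Thus
$$
\varphi(z)-z\varphi'(z)+\varphi''(z)\le e^{z-1/2}/n.
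$$
The right side is at most $e/n$ for $z\le3/2$. For $z\ge3/2$ it is at most $\varphi'(z)/\ln2$, as one sees by integrating over $\eta\in[1,2]$. Its sum over the $z_i$ is therefore below $5$. The envelope theorem and (7) give
$$
\nabla_L\Phi=-p,\qquad d^\top\nabla_L^2\Phi\,d=\frac{Hv}{\sqrt V},\qquad \partial_V\Phi\le-\frac H{2\sqrt V}.
$$

Since $KB/\sqrt{V_0}=o(1)$, the step in $L$ changes $\Phi$ by at most $-\langle p,d\rangle+(1+o(\delta))Hv/(2\sqrt V)$.

For the step in $V$, we have $\partial z_i/\partial\ln V=(\langle q,z\rangle-z_i)/2$. Also $\sum_iq_i|z_i|\le K+1$, because $z_i\le K$ and $\varphi''(z)\le e^z/n$ for $z\le0$. Hence $|\partial\ln H/\partial\ln V|\le K(K+1)$. Finally,
$$
\Delta V/V\le2B^2\sqrt{T/k}/V_0=\widetilde O(k^{-1/2}). \tag{8}
$$
So this step lowers $\Phi$ by at least $(1-o(\delta))H\Delta V/(2\sqrt V)$. As $\mathbf E\Delta V=(1+\delta)v$, the claim follows. ∎

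**Lemma 5 (Exchange rate).** Suppose $k\lambda^2\ge\delta^{-2}$ and $\delta\le1/8$. Let $\mathcal N(S)=\int\mathbf E[\text{gain}-\lambda\cdot\text{charge}]\,d\nu$ for the path $S$. Then
$$
\mathcal N(S)+\mathcal N(-S)\ge(1-\delta)\frac{S_B^2}2-(2+O(\delta))k\lambda^2B.
$$

*Proof:* The hypotheses give $s\ge\sqrt k\ge1$ and $1/s\le\delta\lambda$. Let $U_S(y)$ be the number of upcrossings of $[y,y+s]$ by $S$.

*Pull.* Let $Y=S-Z$, and let $P(S)=\sum_t(Y_t-Y_{t-1})_+$. The path $Y$ rises only when $Z_t=s$ and falls only when $Z_t=0$. Hence
$$
Z_t(S_t-S_{t-1})=Z_t(Z_t-Z_{t-1})+s(Y_t-Y_{t-1})_+.
$$
The first terms on the right sum to at least $Z_B^2/2$. Replacing $Z_t$ by $Z_{t-1}$ on the left costs at most $1$ per round. So Pull gains at least $P(S)-B/s$, at charge $B+k$.

Since $S-s\le Y\le S$, each upcrossing of $[y,y+s]$ by $S$ takes $Y$ upward across $y$, for almost every $y$. Therefore
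$$
\int_{\mathbb R}U_S\le P(S). \tag{9}
$$

*Level.* The estimation error is at most $\delta^6\Theta=s$. A switch to $x'$ occurs with $S\in[\theta+2s,\theta+5s]$, and a switch back occurs with $S\in[\theta-2s,\theta+s]$. If there are $j$ switches to $x'$, then $j\le U_S(\theta+s)$, and each round trip loses at most $7s$.

If the trade ends on $x$, then $S_B\le\theta+4s$. If it ends on $x'$, then $S_B\ge\theta-s$ and the last leg gains at least $S_B-\theta-5s$. In both cases the gain is at least $(S_B-\theta-4s)_+-7sj$. The charge is at most $2kj$, so
$$
\text{gain}-\lambda\cdot\text{charge}\ge(S_B-\theta-4s)_+-2\mu\,U_S(\theta+s).
$$

Every upcrossing is followed by a downcrossing, except possibly the last one when $S_B>y$. So $\int_0^\infty U_S\le\int_{-\infty}^0U_{-S}+(S_B)_+$. Adding the same bound for $-S$ and using (9),
$$
2\int_0^\infty U_S+2\int_0^\infty U_{-S}\le P(S)+P(-S)+|S_B|.
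$$
The gains of Pull thus cancel the crossing costs of Level. Over both signs, these two kinds contribute at least
$$
\frac{S_B^2}2\mathbf 1_{|S_B|\le\Theta}-(4s+\mu)|S_B|-2\mu\big(B/s+\lambda(B+k)\big). \tag{10}
$$

*Chase.* Let $r=\max_tS_t$. The trade starts only if $r\ge\theta/2$. If $r\ge2\theta$, it starts by the first time $S\ge2\theta$, and the bound for Pull gives gain at least $r-2\theta-1-s-B/s$. Once started, it always gains at least $-B/s$. Its net value is therefore at least $(r-2\theta)_+-2\lambda B\,\mathbf 1_{\theta\le2r}$.

The density $w(\theta)=24\min\{1,\theta/\Theta\}$ satisfies $w(\theta)\ge w(r)\theta/r$ on $[0,r]$ and $w(\theta)\le2w(r)$ on $[0,2r]$. So Chase contributes at least
$$
w(r)\,r\,(r/24-8\lambda B).
$$
This is at least $r^2/2$ if $r\ge\Theta$. It is negative only if $r<192\lambda B$, and then it is at least $-O((\lambda B)^3/\Theta)=-O(\delta k\lambda^2B)$.

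Chase thus supplies the term $S_B^2/2$ whenever it is missing from (10). Finally,
$$
(4s+\mu)|S_B|\le2k\lambda|S_B|\le\delta S_B^2/2+2\delta k\lambda^2B,
$$
and the last term of (10) has size at most $(2+O(\delta))k\lambda^2B$. ∎

**Lemma 6 (Controller).** On every path, up to and including the final state,
$$
G\ge a\sqrt V,\qquad \widehat C\le(2\Gamma+1)A,\qquad \sum\Delta V/V=O(\Gamma).
$$
In every block, $k\lambda^2\ge\delta^{-2}$ and the probabilities used to select a trade sum to at most $1$.

*Proof:* We induct on blocks. Suppose the first two bounds have held so far, and that $G<G_1$. Then $G\ge G_0/2$ and $\xi=\widetilde O(1)$, so $k^{\beta-1/2-o(1)}\le\lambda\le\widetilde O(1)$. This gives $k\lambda^2\ge\delta^{-2}$.

If $\xi>0$, then $G^2/V\le e^\delta a^2$. So $\kappa\le a^2/G$ and $\iota=O(h^2/G_0)$. Hence $25\iota\tau_*+\iota\mu=o(1)$, and the selection is valid.

The mass of $\nu$ is $\widetilde O(k)$. Level switches to $x'$ at most $B/s$ times, so every charge is $\widetilde O(k^{3/2})$. Thus $\bar C=\widetilde O(k^{5/2}/\sqrt T)$ and $\Delta\widehat C/A=\widetilde O(k^{-1/2})$.

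Consider
$$
\Psi=\widehat C/A-\ln(G/G_0)+\psi(\omega),
$$
which starts at $0$. Its partial derivatives in $\widehat C,G,V$ are $1/A$, $-(1+2\xi)/G$ and $\xi/V$. By (5) and (6), the terms in $\Delta\widehat C$ and $\Delta V$ cancel from its first-order change. What remains is
$$
\frac{2\xi}{(1+2\xi)^2}\cdot\frac{k'G^2B}{VA^2}\le\frac{e^\delta a^2k'B}{4A^2}=\frac{\Gamma B}T.
$$

Let $\varepsilon_*=|\Delta G|/G+\Delta V/V$. Equations (5) and (6) also give
$$
\varepsilon_*\le\Delta\widehat C/A+2\Delta V/V+\Gamma B/T.
$$
By (8), each $\varepsilon_*$ is $\widetilde O(k^{-1/2})$. The induction hypothesis gives $\ln(V/V_0)\le2\Gamma$. So $\sum\Delta V/V$ and $\sum\varepsilon_*$, including the current block, are $O(\Gamma)$.

Since $\psi'$ is $\widetilde O(1)$-Lipschitz, the Taylor remainder of $\Psi$ in a block is $\widetilde O(\varepsilon_*^2)$. The remainders therefore sum to $o(1)$, and $\Psi\le\Gamma+1$ after the block.

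The new $G$ is at most $eG_1$, so $\widehat C/A+\psi(\omega)\le2\Gamma+1$. This bounds $\widehat C$ and forces $\omega\le0$, which closes the induction. ∎

*Proof of Proposition 2:* Equation (7) gives $1-p_x^+/p_x\le2Km(x)/\sqrt V$. Also $b\le1$. Thus (4) implies $\theta\le b\,m(x)\le B$. For $\theta\le B$, the estimates satisfy
$$
m(x)/2-\theta/100\le\widehat m(x)\le2m(x)+\theta/100.
$$
So the coordinator tests (4) whenever it holds, and a test requires $\theta\le9b\,m(x)$. Rule (4) is the maximal coupling of $p$ and $p^+$.

Let $\mathcal F$ be generated by the tracker's coins and the earlier audit coins. It determines the controller's state. By induction on blocks, $x$ and $x'$ are independent with law $p$ given $\mathcal F$.

*Regret.* Exchanging $x$ and $x'$ preserves $\iota$ and negates $S$. Moreover $\frac12\sum_{i,j}q_iq_j(d_i-d_j)^2=v$. Lemma 5 therefore gives
$$
\mathbf E[\text{gain}\mid\mathcal F]\ge\lambda\bar C+\kappa\big((1+\delta)v-2k'\lambda^2B\big)=\mathbf E[\Delta G\mid\mathcal F].
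$$
The block's conditional expected loss is at most $\langle p,d\rangle-\mathbf E[\Delta G\mid\mathcal F]$. Sum over blocks and apply Lemma 4. The expected regret before silence is at most
$$
G_0-\mathbf E\big[G-(K+5)\sqrt V\big]\le G_0-\tfrac\delta2\,\mathbf EG,
$$
where $G,V$ are final values and the inequality uses Lemma 6. If the sites go silent, then $\delta G/2\ge\sqrt{kTh}$, which covers all later regret.

*Communication.* The expected total charge of the trades is
$$
\mathbf E\widehat C\le(2\Gamma+1)A=(1+o(1))\,a\sqrt{kT\Gamma}.
$$
Here $a^2=(2+o(1))h$ and $\Gamma=(\frac12-\beta+o(1))\ln k$, which gives the claimed leading term. A unit of charge pays for one contact and at most three messages.

All other messages number $o(\sqrt{kTh\ln k})$ in expectation:

- Audits and the tracker's synchronizations use $O(\sqrt{kT})$.
- The tracker's samples use $\widetilde O(TN/V_0)=\widetilde O(k^{-2\beta})\sqrt{kT}$.
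- The monitors use $\widetilde O(T\sqrt B/\tau_*)=\widetilde O(k^{-\beta})\sqrt{kT}$.
- Since $\mathbf E[m(x)\mid\mathcal F]\le K\sqrt{2v}$, a test of (4) has conditional probability $O(K^2\sqrt{v/V})$. Lemma 6 gives $\mathbf E\sum v/V=O(\Gamma)$. By Cauchy–Schwarz, the tests use $O(kK^2\sqrt{T\Gamma/B})=O(\delta h\sqrt{kT\ln k})$, and $\delta h=o(1)$. ∎

### c) Lower bounds

Both lower bounds use random inputs drawn in advance, and worst-case guarantees also hold on average over these inputs. The input has stages of growing amplitude and may be cut off after any stage, with zero losses afterwards. Let $C_i$ be the expected number of contacts in Stage $i$. By causality, a later cutoff does not change $C_i$.

*Proof of Theorem 3:* Put $d=\lfloor\log_2n\rfloor\ge h/2$ and $J=\lfloor\log_4(\sqrt k/(2\rho))\rfloor$. The hypotheses give $1\le J\le T/(kd)$. Label the experts by vectors $z\in\{\pm1\}^d$, using every label.

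In a *pass*, Sites $1,\dots,k$ are queried in order. Each sees the loss $(1-b\sigma z_c)/2$, where $b$ is the amplitude, $c$ is a coordinate and $\sigma$ is a fresh uniform sign. Stage $j\le J$ has amplitude $b_j=2^{j-J}$ and $m=\lfloor T/(kdJ)\rfloor$ passes per coordinate.

The action that a site would take with no contact during the pass is independent of $\sigma$. It has expected loss $1/2$, and a contact saves at most $b$. So through Stage $j$, the protocol saves at most $\sum_{i\le j}b_iC_i$ relative to loss $1/2$ per round.

A sum of $m$ uniform signs has expected absolute value at least $\sqrt{m/2}$, by Khintchine's inequality. Adding the independent centered sums of earlier stages cannot lower it. The best expert therefore saves at least $b_jQ$ in expectation, where
$$
Q=kd\sqrt{m/8}\ge\tfrac14\sqrt{kTd/J}.
$$
Since $\sqrt J\le2^{J-1}$, we have $\rho R_0\le4^{-J}\sqrt{kTd}/2\le b_1Q/2$. The regret guarantee with cutoff $j$ then gives $\sum_{i\le j}2^{i-j}C_i\ge Q/2$. Summing over $j$,
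$$
\sum_iC_i\ge JQ/4\ge\sqrt{kTdJ}/16.
$$
Finally, $J=\Theta(\ln(k/\rho^2))$. ∎

For the exact constant, fix a small $\eta>0$. A *burst block* of price $\lambda\le\eta^2$ has $M=\lfloor\eta k\rfloor$ rounds. Its sites are drawn uniformly without replacement. Independently, each expert has its own stationary Markov chain $X_t\in\{0,1\}$ with mean $\eta^2$. At each step the state is redrawn from this law with probability $1/(\eta^2k)$, and kept otherwise. The expert's loss is $\lambda X_t/\eta^2$.

**Lemma 7 (Value of a contact).** Let $k$ be large. In a burst block independent of the past, each expert's total loss has mean $\lambda M$ and variance at least $(2-O(\eta))k\lambda^2M$. Every protocol has expected loss at least
$$
\lambda M-(1+O(\eta))\,\lambda\,\mathbf E[\text{contacts in the block}].
$$

*Proof:* Put $\gamma=1-1/(\eta^2k)$. The variance is $\lambda^2\eta^{-2}(1-\eta^2)\sum_{s,t}\gamma^{|s-t|}$. The double sum is at least $M(2\eta^2k-1)-2\eta^4k^2$, which proves the first claim.

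Condition on the past and on all the protocol's coins. Suppose Site $u$ is queried in Round $t$ with no earlier contact in the block. Its behavior is then determined. Let $J_{u,t}$ indicate that it calls. Let $a_{u,t}$ be the expert it plays if it does not call, and Expert 1 otherwise.

Write $J_t=J_{u_t,t}$ and $z_t=\ell_t(a_{u_t,t})$. Let $E_t$ indicate that $u_t$ had an earlier contact in the block. The loss in Round $t$ is at least $z_t(1-J_t-E_t)$. Sites and losses are independent, so $\mathbf Ez_t=\lambda$ and $\mathbf E[z_tJ_t]=\lambda\mathbf EJ_t$. The expected saving relative to $\lambda M$ is therefore at most
$$
\lambda\,\mathbf E\sum_tJ_t(1-E_t)+\mathbf E\sum_t(\lambda+z_t)E_t.
$$
The first sum counts sites whose first contact is a call.

For the second sum, consider a site $u$ whose first contact occurs in a round $s$ by which it has not been queried. Condition on the history through Round $s$. Future sites and losses remain independent. For $t>s$, we have $\Pr(u_t=u)\le1/(k-M)$ and $\mathbf E\,\ell_t(a_{u,t})\le\lambda+\lambda\gamma^{t-s}/\eta^2$. So this site contributes at most
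$$
\frac{\lambda(2M+k)}{k-M}=(1+O(\eta))\lambda.
$$
The two kinds of first contact are disjoint, and the claim follows. ∎

*Proof of the lower bound in Theorem 1:* Use $J=\lfloor(\frac12-\alpha)\ln k/\eta\rfloor$ stages. Stage $j$ consists of $m=\lfloor T/(JM)\rfloor$ independent burst blocks of price $\lambda_j=\eta^2e^{-\eta(J-j)}$.

Cut the input off after a stage $j\ge\eta J$. Let $Z_i$ be the mean total loss minus the total loss of Expert $i$. The $Z_i$ are independent and identically distributed. By Lemma 7, their variance satisfies
$$
V_j\ge(2-O(\eta))kMm\sum_{i\le j}\lambda_i^2\ge(1-O(\eta))\frac{kT\lambda_j^2}{\eta J}.
$$

By the Berry–Esseen theorem, a sum of independent centered terms bounded by $b$, with variance $V$, is within Kolmogorov distance $O(b/\sqrt V)$ of the matching Gaussian. Here $b=\lambda_jM/\eta^2$, so the distance is $O(\eta^{-2}m^{-1/2})=o(1/n)$. A standard Gaussian exceeds $(1-\eta)\sqrt{2h}$ with probability $n^{-(1-\eta)^2+o(1)}$. Hence $\max_iZ_i\ge(1-\eta)\sqrt{2hV_j}$ with probability $1-o(1)$.

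The negative part of $\max_iZ_i$ has mean at most $\sqrt{V_j}\Pr(Z_1\le0)^{n-1}=o(\sqrt{V_j})$. Therefore, uniformly in $j$,
$$
\mathbf E\max_iZ_i\ge(1-O(\eta))\lambda_jQ,\qquad Q=\sqrt{\frac{2hkT}{\eta J}}.
$$
For $j\ge\eta J$, we have $\lambda_jQ\ge k^{\alpha+\eta(1/2-\alpha)-o(1)}\sqrt{Th}$. Thus $R=o(\lambda_jQ)$. The regret guarantee and Lemma 7 give
$$
\sum_{i\le j}e^{-\eta(j-i)}C_i\ge(1-O(\eta))Q.
$$
Sum this over $\eta J\le j\le J$. Each $C_i$ receives total weight at most $1/(1-e^{-\eta})$, so
$$
\sum_iC_i\ge(1-O(\eta))\,\eta JQ=(1-O(\eta))\sqrt{(1-2\alpha)kTh\ln k}.
$$
Letting $\eta\to0$ completes the proof. ∎
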